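\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{When Does Professional Judgment Beat Commitment?\\
Conditions and Sharp Thresholds for Audit Oversight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stakeholder can oversee an auditor by acting on a private signal (judgment) or by fixing verification in advance without one (commitment). For quadratic costs and equally likely states, Gao, Lu and Yang (2026) show that judgment is preferred exactly when informativeness exceeds a threshold. We determine when such a threshold exists and how high it can be. For any prior and strictly convex costs, a threshold exists, possibly at an endpoint, if the posterior probability of audit failure times the verification it induces is convex in that posterior. When verification is always imperfect and the bad state has probability at least one half, this condition is also necessary: without it, a suitable audit cost makes the ranking reverse arbitrarily often as the signal improves. In the original model, a signal makes judgment preferable at all parameter values if and only if it explains at least one eighth of the variance of the state. An exact criterion also holds for power verification costs with exponent at least two when the bad state has probability at most one half. With quadratic costs, a perfect signal beats commitment throughout the original range of incentives if and only if the bad state has probability at most $4/5$.
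\end{abstract}

\section{Introduction}

Anyone who oversees auditors must decide how closely to examine a clean opinion. For public companies in the United States, the Sarbanes-Oxley Act moved this task from professional peers to the Public Company Accounting Oversight Board (PCAOB). The merits of the change are still disputed \citep{defond,lohlein}.

\citet{gly}, hereafter GLY, cast the dispute as a choice between information and commitment. In their Judgment Regime (Regime J), a stakeholder sees a private signal and then chooses how much to verify. In their Commitment Regime (Regime C), he has no signal but moves before the auditor. Their main result, Proposition 4, says that along a Blackwell-ordered family of signals he prefers Regime J exactly when informativeness exceeds some $q^\dagger\in(0,1)$. It assumes quadratic costs and equally likely states, and $q^\dagger$ is computed only for one family of signals. This leaves open whether the threshold reflects the trade-off or the functional forms, and how much expertise a reviewer needs in order to pass it.

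We first identify the source of the threshold. Let $\alpha(\mu)$ be the verification chosen when an audit failure has posterior probability $\mu$. If $\mu\alpha(\mu)$ is convex, a threshold in $[0,1]$ exists for every prior and every strictly convex audit cost under which audits remain imperfect. For the converse, suppose that verification is always imperfect and that the bad state has probability at least $1/2$, as in GLY. If convexity fails, there are audit costs and signal families for which the preferred regime changes as often as one wishes. A reversal occurs even in GLY's quadratic model as soon as the verification cost parameter falls slightly below their assumed bound.

We then locate the threshold. In GLY's model, let $\rho$ be the share of the variance of the state explained by the signal, and let $l\in(0,1)$ be the audit incentive. Regime J is preferred at every verification incentive in their range if and only if
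\[
\rho\ \ge\ \frac{l^2}{4(1+l)}.
\]
This holds for every signal, with no ordering of signals required. Hence $\rho\ge 1/8$ always suffices, and no smaller number does. For example, a reviewer who identifies each state correctly 68 percent of the time beats commitment at all of GLY's parameter values. We prove the criterion for power verification costs with exponent at least two and bad-state probabilities up to $1/2$. Its sufficiency needs only a lower bound on the curvature of the audit cost.

A perfect signal need not be enough when bad projects are common. With quadratic costs, GLY's conclusion holds throughout their range of incentives exactly when the bad state has probability at most $4/5$. Finally, within their model, we show that the payoff threshold lies strictly below the audit-risk threshold, and we sign the comparative statics of $q^\dagger$ for every signal family. GLY state these signs for their linear signal and omit the proof.

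\subsection{Related Literature}

GLY is the closest work. We take from it the game, the notion of a critical verification level, and the use of convexity in the posterior. The sufficiency half of our Proposition \ref{P:char} extends their argument, and identity \eqref{E:power} is theirs in the quadratic case. Our main additions are the converse and the sharp bounds.

Verification without commitment is studied by \citet{grw} and \citet{khalil}, and \citet{sansing} gives a tax authority a signal before it audits. \citet{strausz} and \citet{jost} examine how the timing of verification interacts with commitment. It is known that better information can hurt a principal who cannot commit; see \citet{cremer} and, for noisy signaling, \citet{sizhou}. Our question is which verification costs allow this effect to overturn the ranking of the two regimes.

Signing the effect of information through convexity in beliefs is a method of \citet{epstein}. The smooth form of our condition resembles the comparison of prudence with twice risk aversion in \citet{gjt}. When $\alpha$ is linear, the effect of information on detection is closely related to the result of \citet{kls} on expected posteriors.

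Sections \ref{S:model} and \ref{S:eq} give the model and its equilibrium, and Section \ref{S:main} contains the main results. Sections \ref{S:risk} and \ref{S:cs} treat audit risk and comparative statics. Section \ref{S:end} closes with open questions. Proofs are in the Appendix.

\section{Model Set-Up}\label{S:model}

We use GLY's game with a general prior and general costs. A project is bad ($\theta=B$) with probability $p\in(0,1)$ and good ($\theta=G$) otherwise. It costs $I=1$, a normalization, and returns $X$ if good and nothing if bad, where $(1-p)X>1$.

An auditor privately chooses effort $\beta\in[0,1]$ at cost $K(\beta)$. A good project always receives a clean opinion. A bad project receives one with probability $1-\beta$, which is an \emph{audit failure}. After a clean opinion, a stakeholder verifies the state with probability $a\in[0,1]$ at cost $C(a)$. A verified failure costs the auditor $L>0$. The project goes ahead unless the opinion is qualified or a failure is verified. The stakeholder receives its net return less his verification cost.

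Throughout, $K$ and $C$ are continuous, strictly increasing and strictly convex on $[0,1]$, and vanish at zero. The best replies
\[
b(a)=\arg\max_{\beta}\{pLa\beta-K(\beta)\},\qquad
\alpha(\mu)=\arg\max_a\{\mu a-C(a)\}
\]
are therefore continuous and nondecreasing, and vanish at zero. We assume $b(1)<1$, so that audits remain imperfect.

A signal $\pi$ consists of distributions $\pi(\cdot|B)$ and $\pi(\cdot|G)$ on a finite set. Given the state, its realization $s$ is independent of the opinion. The regimes differ as follows.
\begin{itemize}
\item In \textbf{Regime J}, the auditor moves first. The stakeholder sees the opinion and $s$, and then chooses $a$.
\item In \textbf{Regime C}, the stakeholder publicly fixes the level $a$ to be used after a clean opinion. The auditor then chooses $\beta$.
\end{itemize}
We study perfect Bayesian equilibria, and ``prefers'' means strictly prefers. A \emph{nested family} $\{\pi_q\}_{q\in[0,1]}$ is continuous in $q$, is strictly increasing in the Blackwell order, and runs from an uninformative to a perfect signal. The \emph{threshold property} holds if every nested family has a $q^\dagger\in[0,1]$ such that Regime J is preferred exactly when $q>q^\dagger$.

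A \emph{power verification cost} is $C(a)=a^\gamma/(\gamma i)$ with $\gamma>1$. The \emph{quadratic audit cost} is $K(\beta)=L\beta^2/(2l)$. As in GLY, $i$ is the verification incentive and $l$ is the audit incentive. Both lie in $(0,1)$ unless stated otherwise. We write $\lambda=pl$, and $\mathcal K_l$ for the class of audit costs such that $K(\beta)-L\beta^2/(2l)$ is convex. For $K\in\mathcal K_l$, strong convexity gives
\begin{equation}\label{E:lip}
0\le b(a')-b(a)\le\lambda(a'-a)\qquad(a'\ge a),
\end{equation}
and the quadratic audit cost gives $b(a)=\lambda a$. The \emph{baseline model} has $p=1/2$, $\gamma=2$ and the quadratic audit cost. It is GLY's model.\footnote{GLY take $a\in[0,1)$. In the baseline model $a=1$ is never chosen, so including it changes nothing.}

\section{Equilibrium}\label{S:eq}

\subsection{Judgment Regime}

Put $u=1-\beta$, $w=(1-p)/p$ and $h(a)=1-a+C(a)$. The function $h$ is the stakeholder's loss from an audit failure. Its unique minimizer is $a^*=\alpha(1)$, and $h^*=h(a^*)\in(0,1]$. In either regime his payoff is $(1-p)(X-1)-p\ell$, where $\ell$ is the \emph{loss} defined below.

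After a clean opinion and realization $s$, his posterior on $B$ is
\[
\mu_u(s)=\frac{u\pi(s|B)}{u\pi(s|B)+w\pi(s|G)},
\]
and he chooses $\alpha(\mu_u(s))$. Let $V(\mu)=\max_a\{\mu a-C(a)\}$, which is convex with derivative $\alpha$, and let
\[
\phi(\mu)=\mu\alpha(\mu).
\]
Write $E$ for expectation given a clean opinion and $E_B$ for expectation given $B$. The probability of detecting a failure and the loss are
\begin{align}
A(\pi,u)&=E_B[\alpha(\mu_u)]=\frac{u+w}{u}\,E[\phi(\mu_u)],\label{E:A}\\
\ell(\pi,u)&=\sum_s\min_a\{u\pi(s|B)h(a)+w\pi(s|G)C(a)\}
=u-(u+w)E[V(\mu_u)].\label{E:loss}
\end{align}
The first expression in \eqref{E:loss} shows that
\begin{equation}\label{E:slope}
\ell(\pi,u')-\ell(\pi,u)\ge(u'-u)h^*\qquad(u'\ge u).
\end{equation}
Equilibrium requires
\begin{equation}\label{E:eq}
F_\pi(u):=u-1+b(A(\pi,u))=0.
\end{equation}

\begin{proposition}\label{P:eq}
Regime J has a unique equilibrium outcome $u_J$. The value $u_J$, the critical verification level $\bar a=A(\pi,u_J)$ and the loss $\ell_J=\ell(\pi,u_J)$ are continuous in $\pi$.
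\end{proposition}

\subsection{Commitment Regime}

Committing to $a$ yields the loss
\[
\Lambda(a)=(1-b(a))h(a)+wC(a).
\]
Let $a_C$ be a minimizer and $\ell_C=\Lambda(a_C)$. Regime J is preferred when $\ell_J<\ell_C$. The following lemma records the usual first-mover logic.

\begin{lemma}\label{L:basic}
\begin{enumerate}
\item If $a\le\bar a$, then $\Lambda(a)\ge\ell_J$. The inequality is strict if verification in Regime J varies with the signal.
\item If the signal is uninformative, then $\ell_C\le\ell_J$. The inequality is strict if $C$ and $b$ are differentiable, $C'(0)=0$, $C'(1)\ge p$ and $b'>0$.
\end{enumerate}
\end{lemma}

\section{Main Results}\label{S:main}

Our first result identifies the verification costs that produce a threshold.

\begin{proposition}\label{P:char}
Fix the verification cost $C$.
\begin{enumerate}
\item If $\phi$ is convex on $[0,1]$, the threshold property holds for every prior and every audit cost.
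\item Suppose that $\phi$ is not convex, $a^*<1$ and $p\ge1/2$. For every $N$, there are an audit cost and a nested family along which the preferred regime changes at least $N$ times.
\end{enumerate}
Thus, when $a^*<1$ and $p\ge1/2$, the threshold property holds for all audit costs if and only if $\phi$ is convex.
\end{proposition}

The stakeholder allocates verification according to $V$, whereas deterrence depends on $\phi$. A better signal makes some failures look more suspicious and others less so. If verification rises little for the former and falls substantially for the latter, detection declines and the auditor works less.

Suppose that $C$ is three times differentiable with $C''>0$ on $(0,1)$, and $C'(0)=0<1<C'(1)$. Differentiating $C'(\alpha(\mu))=\mu$ gives $\phi''=[2(C'')^2-C'C''']/(C'')^3$. The condition then reads
\[
C'C'''\le2(C'')^2\quad\text{on }(0,a^*),
\]
which says that $1/C'$ is convex there. Every power cost with $i<1$ satisfies it. The cost $(a^2+a^{10})/2$ violates it at $a=45^{-1/8}$.

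We next ask how informative the signal must be. Let $\nu=\mu_1(s)$ be the posterior based on the signal alone. For a power verification cost, define
\[
\xi=\frac1{\gamma-1},\qquad \eta=1-\frac1\gamma,\qquad
\kappa=\bigl(E_B[\nu^\xi]\bigr)^{1/\xi},\qquad
R=\frac{(1+\lambda)^\gamma}{(1+\lambda/\eta)^{\gamma-1}}.
\]
The index $\kappa$ is an average of the suspicion that falls on a bad project. It equals $p$ for an uninformative signal and $1$ for a perfect one.

\begin{proposition}\label{P:sharp}
Consider power verification costs with a fixed $\gamma\ge2$, and let $pl\le1/2$. For any signal, the following are equivalent:
\begin{enumerate}
\item $\kappa\ge pR$.
\item Regime J is preferred for every $i\in(0,1)$ and every $K\in\mathcal K_l$.
\item Regime J is preferred for every $i\in(0,1)$ under the quadratic audit cost.
\end{enumerate}
\end{proposition}

Let $\rho=\operatorname{Var}(\nu)/(p(1-p))$, with the variance taken under the prior. For $\gamma=2$, Bayes' rule gives $\kappa=p+(1-p)\rho$. The criterion becomes
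\[
\rho\ge\frac{p}{1-p}\cdot\frac{\lambda^2}{1+2\lambda}.
\]
Setting $p=1/2$ and then taking the supremum over $l$ gives the following corollary.

\begin{corollary}\label{C:eighth}
In the baseline model, Regime J is preferred for every $i$ if and only if $\rho\ge l^2/(4(1+l))$. It is preferred for every $i$ and $l$ if and only if $\rho\ge1/8$.
\end{corollary}

GLY's linear signal reveals the state with probability $q$ and nothing otherwise. It has $\rho=q$, so its threshold is always below $1/8$.

The bound is of second order in $l$ because verification in Regime J is already optimal for given effort. Commitment moves verification by an amount of order $l$, and the marginal gain from doing so is also of order $l$. The constant $R$ comes from the limit $i\to0$. The main step is to show that no other $i$, no shape of the signal and no cost in $\mathcal K_l$ calls for more information. It rests on the next lemma, which holds for all $\gamma>1$ and all priors. Define
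\[
f(z)=\gamma z^{\gamma-1}(1-\eta z),\qquad
S=\lambda+\max_{z\in[0,1]}(1-\lambda z)f(z),\qquad
W=R+\frac1p-\frac R\kappa .
\]

\begin{lemma}\label{L:key}
Consider a power verification cost.
\begin{enumerate}
\item If $\kappa\ge pR$ and $W>S$, Regime J is preferred for every $i\in(0,1)$ and every $K\in\mathcal K_l$.
\item If $\kappa<pR$ and the audit cost is quadratic, Regime C is preferred for all sufficiently small $i$.
\end{enumerate}
\end{lemma}

Lemma \ref{L:basic} gives conditions for $q^\dagger>0$. The next result concerns $q^\dagger<1$.

\begin{proposition}\label{P:perfect}
Suppose that the signal is perfect.
\begin{enumerate}
\item Regime J is preferred for every $K\in\mathcal K_l$ and every $C$ with $a^*>0$ if and only if $p^2l\le1-p$.
\item With both costs quadratic, Regime J is preferred for all $i,l\in(0,1)$ if and only if $p\le4/5$.
\end{enumerate}
\end{proposition}

A perfect signal saves the cost of verifying good projects. When these are rare, the saving can be smaller than the value of commitment. Together with Lemma \ref{L:basic} and Proposition \ref{P:char}, Part 2 shows that GLY's interior threshold exists for all $i,l\in(0,1)$ exactly when $p\le4/5$. Their theorem is the case $p=1/2$.

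GLY impose $i<1$ to keep verification interior. This bound cannot be raised above one, even if all their other assumptions are retained.

\begin{proposition}\label{P:cap}
In the baseline model, replace $i\in(0,1)$ by any $i\in(1,2]$. For every $l\in(0,1)$ there are signals $\pi$ and $\pi'$, with $\pi'$ strictly more informative, such that Regime J is preferred under $\pi$ and Regime C is preferred under $\pi'$.
\end{proposition}

Here verification reaches its upper limit at the posterior $1/i$. Further information at that posterior can only reduce detection.

\section{Comparison of Audit Risk}\label{S:risk}

Audit risk is the probability that a failure occurs and escapes verification. It equals $p(1-b(a))(1-a)$, evaluated at $\bar a$ in Regime J and at $a_C$ in Regime C. For the baseline model, GLY's Proposition 5 gives, for each nested family, a $q^\ddagger\in(0,1)$ such that Regime J has the higher risk exactly when $q<q^\ddagger$.

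\begin{proposition}\label{P:risk}
In the baseline model:
\begin{enumerate}
\item $q^\dagger<q^\ddagger$ for every nested family.
\item A signal gives Regime J strictly lower audit risk for every $i$ if and only if $\rho\ge l/2$.
\end{enumerate}
\end{proposition}

The information that guarantees lower risk for all $i$ and $l$ is thus $\rho=1/2$, four times the amount that guarantees a higher payoff.

\section{Comparative Statics and Empirical Implications}\label{S:cs}

The signs that GLY's Proposition 6 states for $q^\dagger$ do not depend on the linear signal.

\begin{proposition}\label{P:cs}
In the baseline model, for every nested family, $q^\dagger$ is strictly decreasing in $i$ and strictly increasing in $l$.
\end{proposition}

\subsection*{Empirical Implications}

In the baseline model, lower audit risk under inspection does not show that investors gain from it. For $q\in(q^\dagger,q^\ddagger)$, commitment reduces undetected failures, but by too little to cover its verification cost. Corollary \ref{C:eighth} also restricts explanations based on commitment: within that model, commitment can justify replacing peer review only if reviewers' information explains less than one eighth of the variance of the state. Above that level, the case for inspection must rest on something outside the model, such as independence.

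\section{Conclusions}\label{S:end}

The threshold between judgment and commitment comes from a curvature property of the verification cost, and in the baseline model the threshold is low. Some cases remain open. Our converse assumes $p\ge1/2$ and $a^*<1$, and it lets the audit cost vary. Our exact criterion assumes $\gamma\ge2$ and $pl\le1/2$; for other power costs and priors, Lemma \ref{L:key} gives bounds that need not coincide. It would also be useful to find the corresponding criterion when the committed inspector has a signal of his own.

\appendix
\section{Proofs}

We use one standard fact \citep{blackwell}. If $\pi$ is a garbling of $\pi'$, then under any prior the expectation of a convex function of the posterior is weakly higher under $\pi'$. In particular, the dominance is strict if the variance of the posterior is strictly higher.

\subsection{Proof of Proposition \ref{P:eq}}

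Best replies are unique, so equilibrium outcomes correspond to roots of $F_\pi$ in $[1-b(1),1]\subset(0,1]$. Since $\mu_u(s)$ is nondecreasing in $u$, $F_\pi$ is strictly increasing. Also $F_\pi(1-b(1))\le0\le F_\pi(1)$. Each term $\pi(s|B)\alpha(\mu_u(s))$ is continuous in $(\pi,u)$ where $\pi(s|B)>0$, and is bounded by $\pi(s|B)$. Hence $A$ is jointly continuous, as is $\ell$ by \eqref{E:loss}. The root therefore exists and is unique. It has a closed graph and bounded range, so it is continuous in $\pi$.

\subsection{Proof of Lemma \ref{L:basic}}

If $a\le\bar a$, then $1-b(a)\ge u_J$, so
\[
\Lambda(a)\ge u_Jh(a)+wC(a)\ge\ell(\pi,u_J).
\]
Each minimizer in \eqref{E:loss} is unique. The last inequality is therefore strict if the minimizers are not all equal. This proves Part 1.

With an uninformative signal, $\bar a=\alpha(u_J/(u_J+w))$ and $\ell_J=\Lambda(\bar a)\ge\ell_C$. Under the additional assumptions, $C'(0)=0$ gives $\bar a>0$. Then $u_J<1$ and the posterior is below $p\le C'(1)$, so $\bar a<1$. The first-order condition $u_Jh'(\bar a)+wC'(\bar a)=0$ gives $\Lambda'(\bar a)=-b'(\bar a)h(\bar a)<0$. This proves Part 2.

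\subsection{Proof of Proposition \ref{P:char}}

\textbf{Proof of Part 1.} Let $\pi'$ dominate $\pi$. As $\phi$ and $V$ are convex, \eqref{E:A} and \eqref{E:loss} give $A(\pi',u)\ge A(\pi,u)$ and $\ell(\pi',u)\le\ell(\pi,u)$ for each $u$. By \eqref{E:eq}, $u_J(\pi')\le u_J(\pi)$. By \eqref{E:slope}, $\ell_J(\pi')\le\ell_J(\pi)$. Thus $\ell_J(\pi_q)$ is continuous and nonincreasing in $q$, and it is at least $\ell_C$ at $q=0$. The set on which it is below $\ell_C$ has the form $(q^\dagger,1]$, with $q^\dagger=1$ if the set is empty.

\medskip\noindent
\textbf{Proof of Part 2.} We build a chain of signals along which detection oscillates, and then choose an audit cost that places $\ell_C$ inside the resulting oscillation of $\ell_J$.

\subsubsection*{Step 1: A chain of signals}

Since $w\le1$ and $a^*<1$, we have $wC(a^*)<h^*$. Choose $u_0\in(0,1)$ with $wC(a^*)<u_0h^*$. Since $\phi$ is continuous and not convex, $a^*>0$, and there are $0<m_1<m_2<1$ with midpoint $m_0$ such that $2\phi(m_0)>\phi(m_1)+\phi(m_2)$.

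For $x,y\ge0$ put $(c_0,c_1,c_2)=(x,y/2,y/2)$. For small $\varepsilon>0$, let the signal $\pi_{x,y}$ send $s_j$, $j=0,1,2$, with probabilities
\[
\pi_{x,y}(s_j|B)=\varepsilon c_jm_j/u_0,\qquad
\pi_{x,y}(s_j|G)=\varepsilon c_j(1-m_j)/w,
\]
and reveal the state otherwise. The posterior $\mu_u(s_j)$ does not depend on $(\varepsilon,x,y)$, and it equals $m_j$ at $u=u_0$. Hence
\[
A(\pi_{x,y},u)=a^*-\varepsilon[xD_0(u)+yD_1(u)],
\]
where $D_0$ and $D_1$ are continuous and independent of $(\varepsilon,x,y)$. Their values at $u_0$ satisfy
\[
0\le d_0=\frac{m_0a^*-\phi(m_0)}{u_0}
<d_1=\frac{m_0a^*-\frac12[\phi(m_1)+\phi(m_2)]}{u_0}.
\]
Let $r=d_0/d_1<1$. For $n=0,\dots,N-1$, define
\[
\sigma_n=\pi_{N-n,\;nr},\qquad \tau_n=\pi_{N-n-1,\;nr+1}.
\]
Relabeling $s_1$ and $s_2$ as $s_0$ with probability $1/(nr+1)$ turns $\tau_n$ into $\sigma_n$. Since $(n+1)r<nr+1$, relabeling part of the revealing realizations as $s_1$ or $s_2$ turns $\sigma_{n+1}$ into $\tau_n$. Both garblings pool distinct posteriors. So $\sigma_0,\tau_0,\sigma_1,\dots,\tau_{N-1}$ is strictly increasing in the Blackwell order.

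By the choice of $r$,
\[
A(\sigma_n,u_0)=a_0:=a^*-\varepsilon Nd_0,\qquad
A(\tau_n,u_0)=a_0-\varepsilon(d_1-d_0).
\]
By continuity of $D_0$ and $D_1$, there is $u_1\in(u_0,1)$, independent of $\varepsilon$, such that
\[
A(\tau_n,u_1)\le a_1:=a_0-\varepsilon(d_1-d_0)/2\quad\text{for all }n.
\]

\subsubsection*{Step 2: The audit cost}

Fix $T$ with
\[
u_0h^*<T<\min\{u_1h^*,\ u_0h^*+wC(a^*/2)\}.
\]
As $\varepsilon\to0$, $\ell(\sigma_n,u_0)\to u_0h^*$. Take $\varepsilon$ so small that $\ell(\sigma_n,u_0)<T$ for all $n$, $a_1>a^*/2$, $a_2:=a^*+\varepsilon<1$ and $wC(a_2)<T$. For $v\in[0,u_0]$, let $1-b_v$ be the piecewise linear function through
\[
(0,1),\quad(a_1,u_1),\quad(a_0,u_0),\quad(a_2,v),\quad(1,v^2/u_0).
\]
The number $\min_a\{(1-b_v(a))h(a)+wC(a)\}$ is continuous in $v$. At $v=0$ it is at most $wC(a_2)<T$. At $v=u_0$ it exceeds $T$, because the objective is at least $u_1h^*$ for $a\le a_1$ and at least $u_0h^*+wC(a^*/2)$ for $a\ge a_1$. So it equals $T$ at some $v\in(0,u_0)$.

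For this $v$, $b_v$ is strictly increasing and $b_v(1)<1$. Set $K(0)=0$ and $K'(\beta)=pL\,b_v^{-1}(\beta)$ on $[0,b_v(1)]$, and extend $K'$ to $[0,1]$ continuously with positive slope. This audit cost has best reply $b_v$, so $\ell_C=T$.

\subsubsection*{Step 3: The ranking alternates}

We have $F_{\sigma_n}(u_0)=0$, so $\ell_J(\sigma_n)=\ell(\sigma_n,u_0)<\ell_C$. We have $F_{\tau_n}(u_1)\le0$, so $u_J(\tau_n)\ge u_1$ and $\ell_J(\tau_n)\ge u_1h^*>\ell_C$.

Add the uninformative and the perfect signal at the ends of the chain. Join consecutive members by lotteries in which the stakeholder observes which member is used. Raising the weight on the better member is a continuous and strict Blackwell improvement. This gives a nested family along which the preferred regime changes at least $2N-1\ge N$ times.

\subsection{Proof of Lemma \ref{L:key}}

\subsubsection*{Step 1: Three preliminary facts}

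For a power cost, $\alpha(\mu)=(i\mu)^\xi$ and $V=\eta\phi$. So $\bar a>0$, and \eqref{E:A} and \eqref{E:loss} give
\begin{equation}\label{E:power}
\ell_J=u_J(1-\eta\bar a).
\end{equation}

Next, $\mu_u=u\nu/(1-\beta\nu)$ with $\beta=1-u$. As a function of $y=\nu^\xi$, we have $\mu_u^\xi=u^\xi y(1-\beta y^{1/\xi})^{-\xi}$. The binomial series writes this as a nonnegative combination of the powers $y^{1+j/\xi}$, $j\ge0$, so it is convex in $y$. With $t=1/\kappa-1\ge0$, Jensen's inequality under $E_B$ gives
\begin{equation}\label{E:jensen}
A(\pi,u)^{\gamma-1}\ge\frac{iu\kappa}{1-\beta\kappa}=\frac{iu}{u+t}.
\end{equation}

Finally, differentiation shows that
\begin{equation}\label{E:R}
R=\max_{x>0}\frac{\gamma[(1+\lambda)x-\lambda-\eta]}{x^\gamma},
\end{equation}
with unique maximizer $(1+\lambda/\eta)/(1+\lambda)>1$. The value at $x=1$ is $1$, so $R>1$.

\subsubsection*{Step 2: Proof of Part 1}

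Note that $W=1+w-Rt$, and that $\kappa\ge pR$ means $W\ge R$. Since $\kappa>p$, the signal is informative and verification varies with it. Lemma \ref{L:basic} gives $\Lambda(a)>\ell_J$ for $a\le\bar a$.

Now fix $a=x\bar a\le1$ with $x>1$. By \eqref{E:lip}, $u:=u_J=1-m\bar a$ for some $m\in[0,\lambda]$. With $n=m+\lambda(x-1)$, \eqref{E:lip} also gives $1-b(a)\ge1-n\bar a>0$. By \eqref{E:jensen},
\begin{equation}\label{E:lower}
\Lambda(a)\ge(1-n\bar a)(1-x\bar a)
+(1+w-n\bar a)\,\frac{u}{u+t}\,\frac{\bar a x^\gamma}{\gamma}.
\end{equation}
Holding $m,n,x$ fixed, define the affine function
\[
Z(y)=(n+x-m-\eta)-(nx-m\eta)y,
\]
so that $yZ(y)=(1-my)(1-\eta y)-(1-ny)(1-xy)$. Then
\[
uZ(0)-Z(\bar a)=\bar a(n-m)(x-m)\ge0,\qquad
Z(0)=(1+\lambda)x-\lambda-\eta\le Rx^\gamma/\gamma,
\]
where the last inequality is \eqref{E:R}. Subtracting \eqref{E:power} from \eqref{E:lower} and using these two bounds gives
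\begin{align*}
\frac{u+t}{u\bar a}\,[\Lambda(a)-\ell_J]
&\ge(1+w-n\bar a)\frac{x^\gamma}{\gamma}-Z(\bar a)-t\,\frac{Z(\bar a)}{u}\\
&\ge H(\bar a),\qquad\text{where } H(y)=(W-ny)\frac{x^\gamma}{\gamma}-Z(y).
\end{align*}
The function $H$ is affine and $0<\bar a\le z:=1/x$. It therefore suffices to show $H(0)\ge0$ and $H(z)>0$.

The first holds because $H(0)\ge(W-R)x^\gamma/\gamma$. For the second, use $zZ(z)=(1-mz)(1-\eta z)$ and $nz=mz+\lambda(1-z)$ to obtain
\begin{align*}
\gamma z^\gamma H(z)&=W-\lambda(1-z)-f(z)-mz\,(1-f(z))\\
&\ge W-\lambda-(1-\lambda z)f(z)\ \ge\ W-S\ >\ 0.
\end{align*}
The first inequality uses $m\le\lambda$ and the fact that $f$ increases from $0$ to $1$ on $[0,1]$. Thus $\Lambda(a)>\ell_J$ for every $a$, including $a_C$.

\subsubsection*{Step 3: Proof of Part 2}

As $i\to0$, $\bar a\le i^\xi\to0$. Hence $u_J=1-\lambda\bar a\to1$ and $\bar a/i^\xi\to\kappa^\xi$. By \eqref{E:power},
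\[
(1-\ell_J)/i^\xi\to(\lambda+\eta)\kappa^\xi.
\]
The commitment $a=(ip(1+\lambda))^\xi$ is feasible for small $i$, and it satisfies $(1+w)C(a)=(1+\lambda)a/\gamma$. Therefore $1-\Lambda(a)=\eta(1+\lambda)a+O(a^2)$, and
\[
(1-\Lambda(a))/i^\xi\to\eta(1+\lambda)^{1+\xi}p^\xi=(\lambda+\eta)(pR)^\xi.
\]
If $\kappa<pR$, the second limit is larger, so $\ell_C<\ell_J$ for small $i$.

\subsection{Proof of Proposition \ref{P:sharp}}

Statement 2 implies statement 3, which implies statement 1 by Part 2 of Lemma \ref{L:key}. Statement 1 gives $W\ge R$. By Part 1 of that lemma, it remains to prove $R>S$.

Let $z$ maximize $(1-\lambda z)f(z)$ on $[0,1]$. This function vanishes at $0$, is positive elsewhere, and has slope $-\lambda$ at $1$, so $z$ is interior. Put $d=1-z$ and $y=(\gamma-1)d\ge d$. Then $f(z)=z^{\gamma-1}(1+y)$ and $f'(z)=\gamma z^{\gamma-2}y$. The first-order condition is $\gamma y(1-\lambda z)=\lambda z(1+y)$. Since $\lambda\le1/2$, it implies $\gamma y(1+d)\le(1-d)(1+y)$. Substituting $\gamma=1+y/d$ and applying the arithmetic-geometric mean inequality gives
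\[
1\ge\frac{y^2}{d}+(1+2y)d+y^2\ge2y\sqrt{1+2y}+y^2.
\]
The right side is increasing and exceeds $1$ at $y=3/8$. So $y<3/8$ and $z\ge1-y>5/8$. It follows that $z/(1+z)>5/13>y$.

Taking $x=1/z$ in \eqref{E:R} gives $R\ge f(z)+\lambda\gamma z^{\gamma-1}d$. Since $\gamma\ge2$, Bernoulli's inequality gives $z^{\gamma-1}\ge1-y$. Therefore
\[
R-S\ge\lambda\bigl[z^{\gamma-1}(1+y(1+z))-1\bigr]
\ge\lambda y\,[z-y(1+z)]>0.
\]

\subsection{Proof of Proposition \ref{P:perfect}}

\textbf{Proof of Part 1.} The condition $p^2l\le1-p$ is $\lambda\le w$. With a perfect signal, $\bar a=a^*$ and $\ell_J=(1-b(a^*))h^*$. Since $a^*>0$, Lemma \ref{L:basic} gives $\Lambda(a)>\ell_J$ for $a\le a^*$. For $a>a^*$, the inequality $h(a)>h^*$ implies $C(a)>a-a^*$. By \eqref{E:lip},
\[
\Lambda(a)-\ell_J>(w-\lambda h^*)(a-a^*)\ge0.
\]
Conversely, $p^2l>1-p$ means $p(1+\lambda)>1$. Since $R\to1+\lambda$ as $\gamma\downarrow1$, we have $\kappa=1<pR$ for $\gamma$ near $1$. Part 2 of Lemma \ref{L:key} then supplies a power cost under which Regime C is preferred.

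\medskip\noindent
\textbf{Proof of Part 2.} Let $p\le4/5$. Then $\lambda<4/5$ and $W=1/p\ge5/4$. Also $R=1+\lambda^2/(1+2\lambda)<1+16/65<5/4$, so $\kappa=1>pR$. With $d=1-z$,
\[
S=1+\max_{d\in[0,1]}\{\lambda(d+d^2-d^3)-d^2\}.
\]
The expression in braces is zero at $d=0$, and is strictly increasing in $\lambda$ for $d>0$. At $\lambda=4/5$ it equals
\[
\tfrac14-\tfrac1{20}(2d-1)^2(4d+5)\le\tfrac14.
\]
Hence $S<5/4\le W$, and Part 1 of Lemma \ref{L:key} applies.

If $p>4/5$, take $l=4/(5p)$ and $i=1/2$. Then $\lambda=4/5$, $\bar a=1/2$ and $\ell_J=\frac35\cdot\frac34=\frac9{20}$. On the other hand, $\Lambda(1)=\frac15+w<\frac9{20}$. So Regime C is preferred. By continuity, this remains true if $a=1$ is excluded.

\subsection{Proof of Proposition \ref{P:cap}}

Here $w=1$, $\lambda<1/2$ and $\alpha(\mu)=\min\{i\mu,1\}$. Let $\pi^t$ reveal the state with probability $t$ and nothing otherwise. Regime C is preferred under $\pi^0$ by Lemma \ref{L:basic}, since $C'(1)=1/i\ge1/2$. Regime J is preferred under $\pi^1$ by Part 1 of Proposition \ref{P:perfect}.

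\subsubsection*{Step 1: Indifference with an atom at the posterior $1/i$}

For $\varepsilon\in(0,1)$, let $u(t)\in(1/2,1)$ solve
\[
u=1-\lambda[(1-\varepsilon)A(\pi^t,u)+\varepsilon].
\]
As in Proposition \ref{P:eq}, the solution is unique and continuous in $t$. Define $\sigma_t$ by an observed lottery. With probability $1-\varepsilon$ it uses $\pi^t$. With probability $\varepsilon$ it uses a test that always flags a bad project and flags a good one with probability $(i-1)u(t)$. At $u=u(t)$ a flag gives the posterior $1/i$, so $u(t)$ is the equilibrium under $\sigma_t$.

Fix $\varepsilon$ so small that $\ell_J(\sigma_0)>\ell_C>\ell_J(\sigma_1)$. Let $t^*<1$ be the largest $t$ with $\ell_J(\sigma_t)=\ell_C$, and put $u^*=u(t^*)$. Regime J is preferred under $\sigma_t$ for all $t>t^*$.

\subsubsection*{Step 2: Splitting the atom}

Let $\sigma_t^\delta$ divide the flag into two realizations, in proportions $(1\pm\delta)/2$ in state $B$ and equally in state $G$. This is a strict Blackwell improvement. At $(t^*,u^*)$ the higher realization still induces $a=1$, while the lower one induces $i(1-\delta)/(i-\delta)$. Detection at $u^*$ therefore falls by
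\[
g(\delta)=\varepsilon\,\frac{1-\delta}{2}\cdot\frac{(i-1)\delta}{i-\delta}.
\]
On $[1/2,1]$ we have $\partial\mu_u/\partial u=\mu_u(1-\mu_u)/u\le1/2$, so every $F_\pi$ is $2$-Lipschitz there. The equilibrium $u$ thus rises by at least $\lambda g(\delta)/2$.

At fixed $u^*$, the split moves the posterior by $O(\delta)$ and preserves its mean. Since $V'=\alpha$ is Lipschitz, it reduces the loss \eqref{E:loss} by $O(\delta^2)$. By \eqref{E:slope},
\[
\ell_J(\sigma_{t^*}^\delta)\ge\ell_C+h^*\lambda g(\delta)/2-O(\delta^2)>\ell_C
\]
for small $\delta>0$. Fix such a $\delta$. By continuity, $\ell_J(\sigma_t^\delta)>\ell_C>\ell_J(\sigma_t)$ for $t$ slightly above $t^*$.

\subsection{Proof of Proposition \ref{P:risk}}

Audit risk is strictly decreasing in the detection probability, so the comparison is between $\bar a$ and $a_C$. At $q^\ddagger$ they are equal by continuity, and the signal is informative. Part 1 of Lemma \ref{L:basic} gives $\ell_C>\ell_J$ there. Hence $q^\dagger<q^\ddagger$.

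For Part 2, $\Lambda(a)=(1-\lambda a)(1-a)+(2-\lambda a)a^2/(2i)$ with $\lambda=l/2$. It satisfies $\Lambda''>0$ and $\Lambda'(0)<0<\Lambda'(1)$. With $\beta_C=\lambda a_C$, the first-order condition gives
\begin{equation}\label{E:focC}
\frac{i}{a_C}-1=\frac{1-\lambda+\beta_C/2}{1+\lambda-2\beta_C}
>\frac{1-\lambda}{(1+\lambda)(1-\beta_C)}.
\end{equation}
If $\rho\ge\lambda$, then $\kappa=(1+\rho)/2$ gives $t=1/\kappa-1\le(1-\lambda)/(1+\lambda)$. Inequalities \eqref{E:jensen} and \eqref{E:focC} yield $A(\pi,1-\beta_C)>a_C$. Thus $F_\pi(1-\beta_C)>0$, so $u_J<1-\beta_C$ and $\bar a>a_C$.

Conversely, as $i\to0$ we have $\bar a/i\to(1+\rho)/2$ and, by \eqref{E:focC}, $a_C/i\to(1+\lambda)/2$. So $\bar a<a_C$ for small $i$ if $\rho<\lambda$.

\subsection{Proof of Proposition \ref{P:cs}}

Fix a signal and let $\Delta(i,\lambda)=\ell_C-\ell_J$, which is smooth by the implicit function theorem. We show that $\Delta_i>0$ and $\Delta_\lambda<0$ wherever $\Delta=0$. Then $\Delta$ crosses zero at most once in each variable, upward in $i$ and downward in $\lambda$. Applying this to the signal $\pi_{q^\dagger}$ proves the proposition.

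\subsubsection*{Step 1: Facts at a point of indifference}

Write $a=a_C$, $\beta=\lambda\bar a$, $u=1-\beta$, $\mu=\mu_u$, and
\[
x=\frac a{\bar a},\quad d=x-1,\quad M=E_B[\mu]=\frac{\bar a}{i},\quad
e=\frac{E_B[\mu(1-\mu)]}{M},\quad D=1+\frac{\beta e}{u}.
\]
By Lemma \ref{L:basic}, the signal is informative and $d>0$. By \eqref{E:focC}, $Mx=a/i<1$.

Let $\bar\mu=E[\mu]=u/(1+u)>1/3$. Bayes' rule gives $E[\mu\psi(\mu)]=\bar\mu E_B[\psi(\mu)]$ for any function $\psi$. In particular $M\ge\bar\mu>1/3$. The Cauchy--Schwarz inequality $E[\mu(1-\mu)]^2\le E[\mu^2(1-\mu)]\,E[1-\mu]$ and Jensen's inequality give, respectively,
\begin{equation}\label{E:e}
u(1-M)^2/M\le e\le1-M.
\end{equation}
Differentiating $\bar a=iE_B[\mu_u]$ and $\beta=\lambda\bar a$ gives $i\,\partial_i\bar a=\bar a/D$, $\partial_\lambda\beta=\bar a/D$ and $\partial_\lambda\bar a=-e\bar a^2/(uD)$. Put $P=1+2\lambda-2\beta>0$ and $T=(2-\lambda a)C(a)$. Equation \eqref{E:power} and the envelope theorem for $\ell_C$ yield
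\begin{equation}\label{E:der}
i\Delta_i=\frac{\bar aP}{2D}-T,\qquad
\Delta_\lambda=\frac{\bar a}{D}\Bigl(1-\frac{\bar a(1+e)}2\Bigr)-ah(a).
\end{equation}

\subsubsection*{Step 2: The verification incentive}

Note that $C(a)=\bar aMx^2/2$. The conditions $\Delta=0$ and $\Lambda'(a)=0$ read
\begin{align*}
2T/\bar a&=2(1+\lambda)x-1-2\lambda+\beta-2\beta x^2,\\
2T/\bar a&=(1+\lambda)x-2\beta x^2+\beta Mx^3/2.
\end{align*}
With $Q=2x^2-1-Mx^3$, they imply $2T/\bar a=P-\beta Q$ and
\[
P=1+2(1+\lambda)d-\beta Mx^3\le(1+3d)(1-\beta M),
\]
where we used $\lambda<1/2$ and $x^3\ge1+3d$. Since $M<1/x$,
\[
Q-(1-M)(1+3d)=d\,[2x-1-M(x^2+x-2)]\ge d\,(x-2+2/x)>0.
\]
Hence $(1-\beta M)Q>(1-M)P$. By \eqref{E:e}, $1-1/D\le\beta(1-M)/(1-\beta M)$. Therefore
\[
\frac{2i}{\bar a}\Delta_i=\beta Q-P\Bigl(1-\frac1D\Bigr)
\ge\frac{\beta\,[(1-\beta M)Q-(1-M)P]}{1-\beta M}>0.
\]

\subsubsection*{Step 3: The audit incentive}

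Let $\chi=(1+u)M-u\ge0$. Indifference can be written as $uh(a)+C(a)-\ell_J=\beta d\,h(a)$. Dividing by $\bar a/2$ gives
\[
ud^2+\chi x^2=2\lambda d\,h(a).
\]
Since $a<i$, we have $h(a)\le1$, and so $\chi<d$. By \eqref{E:e}, $1-M-e\le(1-M)\chi/M$. The derivative of $yh(y)$ is $1-2y+3y^2/(2i)\ge1/3$, so $ah(a)-\bar ah(\bar a)\ge\bar ad/3$. Using $D\ge1$ in \eqref{E:der},
\[
\Delta_\lambda\le\bar ah(\bar a)-ah(a)+\frac{\bar a^2}{2}(1-M-e)
\le\bar ad\Bigl(-\frac13+\frac{i(1-M)}2\Bigr)<0,
\]
because $i<1$ and $M>1/3$.

\begin{thebibliography}{99}

\bibitem[Blackwell(1953)]{blackwell}
Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24, 265--272.

\bibitem[Cr\'emer(1995)]{cremer}
Cr\'emer, J. (1995). Arm's length relationships. \emph{Quarterly Journal of Economics}, 110, 275--295.

\bibitem[DeFond(2010)]{defond}
DeFond, M. L. (2010). How should the auditors be audited? Comparing the PCAOB inspections with the AICPA peer reviews. \emph{Journal of Accounting and Economics}, 49, 104--108.

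\bibitem[Epstein(1980)]{epstein}
Epstein, L. G. (1980). Decision making and the temporal resolution of uncertainty. \emph{International Economic Review}, 21, 269--283.

\bibitem[Gao, Lu and Yang(2026)]{gly}
Gao, P., Lu, J., and Yang, Z. (2026). Audit the auditors: Commitment versus professional judgment. arXiv:2609.24020.

\bibitem[Gollier et al.(2000)]{gjt}
Gollier, C., Jullien, B., and Treich, N. (2000). Scientific progress and irreversibility: An economic interpretation of the `Precautionary Principle'. \emph{Journal of Public Economics}, 75, 229--253.

\bibitem[Graetz et al.(1986)]{grw}
Graetz, M. J., Reinganum, J. F., and Wilde, L. L. (1986). The tax compliance game: Toward an interactive theory of law enforcement. \emph{Journal of Law, Economics, and Organization}, 2, 1--32.

\bibitem[Jost(2023)]{jost}
Jost, P.-J. (2023). Auditing versus monitoring and the role of commitment. \emph{Review of Accounting Studies}, 28, 463--496.

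\bibitem[Kartik et al.(2021)]{kls}
Kartik, N., Lee, F. X., and Suen, W. (2021). Information validates the prior: A theorem on Bayesian updating and applications. \emph{American Economic Review: Insights}, 3, 165--182.

\bibitem[Khalil(1997)]{khalil}
Khalil, F. (1997). Auditing without commitment. \emph{RAND Journal of Economics}, 28, 629--640.

\bibitem[L\"ohlein(2016)]{lohlein}
L\"ohlein, L. (2016). From peer review to PCAOB inspections: Regulating for audit quality in the U.S. \emph{Journal of Accounting Literature}, 36, 28--47.

\bibitem[Sansing(1993)]{sansing}
Sansing, R. C. (1993). Information acquisition in a tax compliance game. \emph{The Accounting Review}, 68, 874--884.

\bibitem[Si and Zhou(2026)]{sizhou}
Si, S., and Zhou, Y. (2026). Pitfall of precision in noisy signaling. arXiv:2605.13039.

\bibitem[Strausz(2006)]{strausz}
Strausz, R. (2006). Timing of verification procedures: Monitoring versus auditing. \emph{Journal of Economic Behavior and Organization}, 59, 89--107.

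\end{thebibliography}
\end{document}
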